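\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand\D{\mathrm{d}}
\newcommand\K{\mathcal{K}}
\newcommand\V{\mathcal{V}}
\newcommand\U{\mathcal{U}}
\newcommand\E{\mathcal{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Li{\mathcal{L}}
\newcommand\M{\mathcal{M}}
\newcommand\dist{\operatorname{dist}}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\demo}{\noindent\textbf{\em Proof. }}
\newcommand{\findemo}{\hfill$\square$\medskip}

\title{\bf Robust Asymptotic Stability of Nonlinear Switched Systems with a Weak Lyapunov Function: an Exact Condition for Regular Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p$ smooth vector fields with a common weak Lyapunov function, Jouan and Naciri gave a connectedness condition that is sufficient for asymptotic stability under regular inputs. We weaken it by means of auxiliary Lipschitz functions. With $p$ such functions the condition becomes necessary and sufficient for asymptotic stability under regular inputs and integrable disturbances. For every $p\geq2$, one function fewer is not enough in general.

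We also give explicit criteria. In particular, if the modes stop dissipating only along nondegenerate manifolds of equilibria that intersect cleanly, local asymptotic stability for regular inputs is equivalent to a rank condition at the origin.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_p$ be smooth vector fields on $\R^d$ along which a positive definite function $V$ does not increase. We ask when the switched system they define converges to the origin for every regular input. Roughly, such an input is nonchaotic and returns to each mode infinitely often, with no bound on the time between returns.

Let $\M_i$ be the set where all the Lie derivatives of $V$ along $f_i$ vanish. Extending the linear theory of \cite{BJ}, Jouan and Naciri \cite[Theorem 1]{JN} proved convergence under their Condition (C): near the origin, no connected component of $\{V=R\}\cap\bigcup_i\M_i$, $R>0$, meets every $\M_i$. This is far from necessary. It already fails when three modes damp the three coordinates of $\R^3$.

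Our main result, Theorem~\ref{main}, has a weaker hypothesis and a stronger conclusion, and these are equivalent. The hypothesis, Condition $(C_m)$, allows the level sets of $V$ to be cut by those of $m$ auxiliary functions. The conclusion is convergence in spite of any integrable disturbance. One can always take $m=p$, and this number is optimal (Theorem~\ref{sharp}). Without disturbances the converse still holds when the flows are uniformly Lipschitz (Corollary~\ref{nominal}), but not in general (Example~\ref{nonrobust}).

The functions given by the converse are not explicit, so we also improve (C) in a form that can be tested on derivatives. A limit set that contains a suitably nondegenerate equilibrium is a single point. Such points can therefore be deleted before connectedness is tested (Theorem~\ref{rigidthm}). For cleanly intersecting nondegenerate manifolds of equilibria this leads to an exact rank condition, which also covers chaotic inputs giving infinite time to each mode (Theorem~\ref{rank}).

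The invariance principles of \cite{BM,MG} locate limit sets under dwell-time assumptions, which are removed in \cite{MG2,LTSM}. These works argue on limiting solutions, and for a regular input a limiting solution need not involve all the modes. Linear modes that vanish on $\M_i$ are treated in \cite{SVR}. The closest converse we know is that of Girard and Mason \cite{GM}, in discrete time. Their Lyapunov condition for signals using every mode infinitely often is sufficient in general, and necessary for invertible linear modes. We know of no earlier converse in the nonlinear setting of \cite{JN}.

Several ideas are borrowed. Supplementing a weak Lyapunov function by auxiliary ones goes back to Matrosov \cite{Mat}. The chain cost in Section~\ref{Regular} comes from Easton's strong chains \cite{Easton}. Its use to produce Lipschitz Lyapunov functions is due to Fathi and Pageault \cite{FP}; see \cite{ABC} for flows and \cite{AW} for relations. Proposition~\ref{displacement} is a nonlinear counterpart of an inequality of Kirchheim, Kopeck\'a and M\"uller \cite{KKM} for orthogonal projections. The length bound in its proof parallels that of G\"unt\"urk and Thao \cite{GT}, and induction on the number of modes is classical for such products \cite{AA}.

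Section~\ref{Problem} fixes the notation and Section~\ref{Limit} describes the limit sets of disturbed solutions. The main theorem is proved in Section~\ref{Regular} and its optimality in Section~\ref{Number}. Sections~\ref{Rigid} and~\ref{Linearization} contain the explicit criteria, and Section~\ref{Examples} the examples.

\section{Statement of the Problem}\label{Problem}

Throughout, $f_1,\dots,f_p$ are smooth and vanish at $0$, and $V$ is smooth and positive definite with $\Li_{f_i}V\leq0$ for all $i$. An \emph{input} is a right-continuous map $u:[0,+\infty)\to\{1,\dots,p\}$ with finitely many switches on bounded intervals. We write $\Phi_u(t,x)$ for the solution of $\dot x=f_{u(t)}(x)$ issued from $x$, and $\Phi_i$ for the flow of $f_i$. Following \cite{JN}, we use the closed sets
$$\K_i=\{\Li_{f_i}V=0\},\qquad \M_i=\{\Li_{f_i}^kV=0\ \text{ for all } k\geq1\}.$$

A \emph{sublevel neighborhood} is a compact set $\V$ which is the connected component of $0$ in $\{V\leq r\}$ for some $r>0$. These sets are forward invariant and form a basis of neighborhoods of $0$. If $V$ is radially unbounded, every compact set lies in one of them.

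\begin{defi}[\cite{BJ,JN}]
An input $u$ is chaotic if, for some $\tau>0$ and some $t_k\to+\infty$, the largest length of a subinterval of $[t_k,t_k+\tau]$ on which $u$ is constant tends to $0$. It is regular if it is not chaotic and if, for some $\delta>0$, each value $i$ is taken on arbitrarily late intervals of length $\delta$.
\end{defi}

A \emph{gauge} is a function $\gamma$ with $0<\gamma(\tau)\leq\tau$ for $\tau>0$. Let $\U_\gamma$ be the set of inputs such that, for all $\tau$, every interval of length $\tau$ contains an open interval of length $\gamma(\tau)$ on which the input is constant. This set is invariant under time shifts and contains the constant inputs.

An input is nonchaotic if and only if it belongs to some $\U_\gamma$. Sufficiency is clear. Conversely, if no value of $\gamma(\tau)$ works for some $\tau$, there are intervals $[t_k,t_k+\tau]$ whose longest subinterval of constancy shrinks to $0$. Since the switches are locally finite, $t_k\to+\infty$.

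Besides the switched system we consider its disturbed version
\begin{equation}\tag{$S_e$}\label{Se}
\dot x=f_{u(t)}(x)+e(t),\qquad e\in L^1([0,+\infty),\R^d).
\end{equation}

\begin{defi}
A compact set is robustly attracted for an input $u$ if, whatever $e$, every solution of \eqref{Se} that stays in this set for all $t\geq0$ tends to $0$.

The system is robustly asymptotically stable for a class of inputs if some compact neighborhood of $0$ is robustly attracted for all of them. It is globally so if $V$ is radially unbounded and every compact set has this property.
\end{defi}

Below, $C$ denotes positive constants that may change from line to line. As long as a solution remains in a given compact set,
\begin{equation}\label{energy}
V(x(t))+\int_0^t|\Li_{f_u}V(x)|\leq V(x(0))+C\int_0^t\|e\|.
\end{equation}
So a solution does stay in a given sublevel neighborhood when $x(0)$ and $\|e\|_{L^1}$ are small. Taking $e=0$, robust asymptotic stability implies asymptotic stability in the sense of \cite{JN}, and likewise globally.

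\section{Limit Sets of Disturbed Solutions}\label{Limit}

Fix a sublevel neighborhood $\V$, a gauge $\gamma$ and $\delta>0$.

\begin{defi}
A step is a pair $(x,\Phi_u(t,x))$ with $x\in\V$, $u\in\U_\gamma$ and $t\geq\delta$. A Lipschitz function $W:\V\to\R$ is $(\gamma,\delta)$-auxiliary if $W(y)\leq W(x)$ for every step $(x,y)$. A $\delta$-arc of $f_i$ is a set $\Phi_i([0,\delta],a)$, possibly reduced to an equilibrium.
\end{defi}

A smooth function with $\Li_{f_i}W\leq0$ for all $i$, such as $V$, is auxiliary for every $(\gamma,\delta)$. Differentiation along the flow shows that a $\delta$-arc of $f_i$ on which $V$ is constant lies in $\M_i$. The last two items below adapt \cite[Section 4]{JN} to disturbed solutions.

\begin{prop}\label{limit}
Let $u\in\U_\gamma$, let $x(\cdot)$ be a solution of \eqref{Se} that stays in $\V$, and let $\Omega$ be its $\omega$-limit set.
\begin{enumerate}
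\item $\Omega$ is nonempty, compact and connected. Every $(\gamma,\delta)$-auxiliary function is constant on it.
\item If $u=i$ on $(t_k,t_k+\delta)$ with $t_k\to+\infty$, then the $\delta$-arc of $f_i$ issued from any cluster point of $(x(t_k))$ lies in $\Omega\cap\M_i$.
\item $\Omega\subseteq\bigcup_i\M_i$.
\end{enumerate}
\end{prop}

\demo
The topological properties hold for any bounded continuous curve. If $L$ is a Lipschitz constant of the $f_i$ on $\V$, Gronwall's lemma gives
\begin{equation}\label{gronwall}
\|x(s+t)-\Phi_{u(s+\cdot)}(t,x(s))\|\leq\exp(Lt)\int_s^{s+t}\|e\|.
\end{equation}
Let $W$ be auxiliary and $t\geq s+\delta$. Cut $[s,t]$ into intervals with lengths in $[\delta,2\delta]$ and apply \eqref{gronwall} on each. We get $W(x(t))\leq W(x(s))+C\int_s^{+\infty}\|e\|$. Hence $\limsup W(x(t))\leq\liminf W(x(t))$, which proves item 1.

In item 2, if $x(t_k)\to a$ along a subsequence, then $x(t_k+t)\to\Phi_i(t,a)$ for $t\in[0,\delta]$ by \eqref{gronwall}. The arc lies in $\Omega$, where $V$ is constant, hence in $\M_i$.

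Finally let $z=\lim x(t_k)\in\Omega$ and $\tau>0$. The input is constant on some $(s_k,s_k+\gamma(\tau))\subseteq[t_k,t_k+\tau]$, with the same value along a subsequence. Item 2, with $\gamma(\tau)$ in place of $\delta$, gives a point of $\bigcup_i\M_i$ within $C\tau$ of $z$. Let $\tau\to0$.
\findemo

\section{An Exact Condition for Regular Inputs}\label{Regular}

\begin{defi}
Let $m\geq0$. Condition $(C_m)$ holds on $\V$ if, for every gauge $\gamma$ and every $\delta>0$, there is a map $W:\V\to\R^m$ with $(\gamma,\delta)$-auxiliary components and the following property. For all $R>0$ and $c\in\R^m$, no connected component of
$$\{V=R\}\cap\{W=c\}\cap\V\cap\bigcup_{i=1}^p\M_i$$
contains a $\delta$-arc of each of $f_1,\dots,f_p$.
\end{defi}

Condition (C) of \cite{JN} on a neighborhood of $0$ implies $(C_0)$ on every sublevel neighborhood inside it. Also $(C_m)$ implies $(C_{m+1})$. Thus the first item of the next theorem contains \cite[Theorem 1]{JN}.

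\begin{theo}\label{main}
Let $\V$ be a sublevel neighborhood.
\begin{enumerate}
\item If $(C_m)$ holds on $\V$ for some $m$, then $\V$ is robustly attracted for every regular input.
\item If a compact set $\mathcal N$ containing $\V$ in its interior is robustly attracted for every regular input, then $(C_p)$ holds on $\V$.
\end{enumerate}
Hence the system is robustly asymptotically stable for regular inputs if and only if $(C_p)$ holds on some sublevel neighborhood. When $V$ is radially unbounded, it is globally so if and only if $(C_p)$ holds on all of them.
\end{theo}

\demo
Let $u$ be regular. Choose $\gamma$ with $u\in\U_\gamma$, then $\delta$ as in the definition of regularity, then $W$ from $(C_m)$. By Proposition~\ref{limit}, the limit set of a solution staying in $\V$ is connected, lies in some $\{V=R\}\cap\{W=c\}\cap\V\cap\bigcup_i\M_i$, and contains a $\delta$-arc of each $f_i$. So $R=0$, which proves item 1.

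For item 2, fix $\gamma$ and $\delta$.

\medskip\noindent\emph{The cost of a chain.} For $x,y\in\V$ let $D(x,y)$ be the infimum of
$$\|x-x_1\|+\|y_1-x_2\|+\dots+\|y_n-y\|$$
over all finite sequences of steps $(x_1,y_1),\dots,(x_n,y_n)$. The empty sequence is allowed and costs $\|x-y\|$. Then $D$ satisfies the triangle inequality, vanishes on steps, and obeys $0\leq D(x,y)\leq\|x-y\|$. Consequently each $D(z,\cdot)$ is auxiliary, and $D$ is $1$-Lipschitz in each variable.

We claim that if $b_1,\dots,b_p\in\V$ and $b_{p+1}=b_1$, then
\begin{equation}\label{cycle}
D(\Phi_j(\delta,b_j),b_{j+1})=0\ \text{ for } j=1,\dots,p\quad\Longrightarrow\quad b_1=0.
\end{equation}
Take $\eta>0$ such that $\mathcal N$ contains the closed $\eta$-neighborhood of $\V$. Going round the cycle infinitely often with summable costs, we obtain steps $(x_k,y_k)_{k\geq1}$ with $\sum_k\|x_{k+1}-y_k\|\leq\eta$. Write $y_k=\Phi_{u_k}(t_k,x_k)$. For each $j$, infinitely many of these steps have $x_k=b_j$, $u_k\equiv j$ and $t_k=\delta$.

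Let $u$ be the concatenation of the restrictions of $u_k$ to $[0,t_k)$, and put $T_k=t_1+\dots+t_{k-1}$. Since $t_k\geq\delta$, any interval of length $\tau$ contains an open interval of length $\min(\tau,\delta)/2$ inside a single piece. So $u$ is nonchaotic, and therefore regular. For $t\in[0,t_k]$ set
$$x(T_k+t)=\Phi_{u_k}(t,x_k)+\max\Big(0,1-\frac{t_k-t}{\delta}\Big)(x_{k+1}-y_k).$$
This curve is locally absolutely continuous and stays in $\mathcal N$. If $L$ is a Lipschitz constant of the $f_i$ on $\mathcal N$, then $e=\dot x-f_u(x)$ satisfies $\|e\|_{L^1}\leq(1+L\delta)\eta$. Hence $x(t)\to0$. As $x(T_k)=b_1$ infinitely often, \eqref{cycle} follows.

\medskip\noindent\emph{The $p$ functions.} Let $(z_n)_{n\geq1}$ be dense in $\V$ and define
$$U(x)=\sum_n2^{-n}D(z_n,x),\qquad \sigma(x,y)=\sum_n2^{-n}|D(z_n,x)-D(z_n,y)|.$$
Then $\sigma$ is a pseudometric, $\sigma(x,y)\leq\|x-y\|$, and $U(x)-U(y)=\sigma(x,y)$ for every step $(x,y)$. If $\sigma(x,y)=0$, then $D(z,x)=D(z,y)$ for all $z$, and the choice $z=x$ gives $D(x,y)=0$.

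The set $A_i=\{a\in\V:\ \sigma(a,\Phi_i(\delta,a))=0\}$ is compact and contains $0$. Put
$$\psi_i(x)=\min_{a\in A_i}\sigma(x,a),\qquad W_i=2U+\psi_i,\qquad i=1,\dots,p.$$
Since $|\psi_i(x)-\psi_i(y)|\leq\sigma(x,y)$, the $W_i$ are Lipschitz, and every step satisfies
\begin{equation}\label{strict}
W_i(x)-W_i(y)\geq\sigma(x,y)\geq0.
\end{equation}
In particular they are auxiliary.

Suppose that $\{V=R\}\cap\{W=c\}$ contains, for each $i$, a $\delta$-arc of $f_i$ issued from a point $a_i$. By \eqref{strict}, $a_i\in A_i$, so $\psi_i(a_i)=0$ and
$$c_j-c_i=W_j(a_i)-W_i(a_i)=\psi_j(a_i)\geq0\qquad\text{for all } i,j.$$
Thus all the $c_i$ are equal and $\psi_j(a_1)=0$ for all $j$. Choose $b_j\in A_j$ with $\sigma(a_1,b_j)=0$, taking $b_1=a_1$. All the points $b_j$ and $\Phi_j(\delta,b_j)$ are at $\sigma$-distance $0$ from each other. By \eqref{cycle}, $a_1=0$, so $R=0$. This is $(C_p)$.
\findemo

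\begin{cor}\label{nominal}
Assume that for some $L_0$ we have $\|\Phi_u(t,x)-\Phi_u(t,y)\|\leq L_0\|x-y\|$ for all $x,y\in\V$, all $t\geq0$ and all inputs. Then $(C_p)$ holds on $\V$ if and only if $\Phi_u(t,x)\to0$ for all $x\in\V$ and all regular $u$.
\end{cor}

\demo
Robustness was used in item 2 only to prove \eqref{cycle}. With the notation of that proof, a telescoping sum gives $\|\Phi_u(T_k,x_1)-x_k\|\leq L_0\eta$. If $\Phi_u(t,x_1)\to0$, then $\|b_1\|\leq L_0\eta$, and $\eta$ is arbitrary.
\findemo

\section{The Number of Auxiliary Functions}\label{Number}

The lower bound rests on a lemma in the spirit of the Lebesgue and Knaster--Kuratowski--Mazurkiewicz covering theorems. We use Brouwer's fixed point theorem and the following standard fact \cite{HW}: every open cover of a compact subset of $\R^n$ has a finite open refinement in which no point belongs to more than $n+1$ sets.

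\begin{lem}\label{prism}
Let $p\geq2$, $\Sigma=\{y\in\R_+^p:\ \sum y_i=1\}$, $P=\Sigma\times[0,2]$ and $F_i=\{(y,s)\in P:\ y_i=0\}$. Let $W:P\to\R^{p-1}$ be continuous, with $W_1\leq c_1$ on $\Sigma\times\{0\}$ and $W_1\geq c_1$ on $\Sigma\times\{2\}$. Then $W$ is constant on some connected set that meets all the $F_i$.
\end{lem}

\demo
Suppose not. Put $Z=\{W_1=c_1\}$ and $G=(W_2,\dots,W_{p-1}):P\to\R^{p-2}$. For $a\in G(Z)$, every component of the compact set $Z_a=Z\cap G^{-1}(a)$ misses some $F_i$. Such a component is the intersection of its closed and open neighborhoods in $Z_a$, so one of these also misses $F_i$. By compactness, $Z_a$ is a disjoint union of $p$ compact sets, possibly empty, the $i$-th of which misses $F_i$.

Enlarge these sets to pairwise disjoint open subsets $U_{a,i}$ of $P$ with $U_{a,i}\cap F_i=\emptyset$. There is an open neighborhood $O_a$ of $a$ such that $Z\cap G^{-1}(O_a)\subseteq\bigcup_iU_{a,i}$. Cover $G(Z)$ by finitely many open sets $O'_k\subseteq O_{a_k}$, no point lying in more than $p-1$ of them, and put
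$$U_i=\bigcup_k\big(G^{-1}(O'_k)\cap U_{a_k,i}\big).$$
These open sets cover $Z$, and $U_i\cap F_i=\emptyset$. Moreover $\bigcap_iU_i=\emptyset$, because a common point would require $p$ distinct indices $k$.

Let $\phi_i=\dist(\cdot,P\setminus U_i)$ and $\phi=\sum\phi_i$, with indices modulo $p$. Map $(y,s)\in P$ to $(y',s')\in P$, where $y'_{i+1}=(y_{i+1}+\phi_i)/(1+\phi)$ and $s'$ is the point of $[0,2]$ nearest to $s-W_1+c_1$. This continuous map has a fixed point. There, $W_1>c_1$ would force $s=0$ and $W_1<c_1$ would force $s=2$, both against the hypothesis.

So the fixed point lies in $Z$, where $\phi>0$, and it satisfies $\phi_i=\phi\,y_{i+1}$. Some $\phi_i$ vanishes at it. Then $y_{i+1}=0$, hence $\phi_{i+1}=0$, and going round the indices gives $\phi=0$. This is a contradiction.
\findemo

\begin{theo}\label{sharp}
For every $p\geq2$ there are $p$ smooth vector fields on $\R^{p+1}$, with $V=\|x\|^2$, such that the system is globally robustly asymptotically stable for regular inputs and $(C_{p-1})$ holds on no sublevel neighborhood.
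\end{theo}

\demo
Let $\xi\in\R^p$ be stereographic coordinates on the unit sphere minus a point. Put
$$\bar\xi=\frac1p\sum_k\xi_k,\qquad h_i=\xi_i-\bar\xi+\frac1p,\qquad Q=[-1,3]^p.$$
Then $\sum h_i=1$, and $|h_i|\leq4$ on $Q$. Let $\chi\geq0$ be smooth, compactly supported in the chart, and equal to $1$ on $Q$. Let $b\geq0$ be a smooth function on the sphere with zero set $Q$. In polar coordinates $(r,\theta)$ define
$$f_i=-\exp(-1/r^2)\big(b(\theta)\,\partial_r+\chi h_i^2\,\partial_{\xi_i}\big).$$
These fields extend smoothly by $0$ at the origin, and $\Li_{f_i}V\leq0$. The set $\K_i$ is the cone over $Q$. It is the closure of its interior, so $\M_i=\K_i$.

\medskip\noindent\emph{Stability.} Consider a bounded solution of \eqref{Se} with a regular input, and suppose that its limit set $\Omega$ lies on a sphere of positive radius. By Proposition~\ref{limit}, $\Omega$ lies over $Q$. For large $t$ the coordinates $\xi_k$ are therefore defined and bounded along the solution, and $\dot\xi_k\leq C\|e\|$. So they converge and $\Omega$ is a point. By Proposition~\ref{limit} this point is an equilibrium of every $f_i$, which contradicts $\sum h_i=1$.

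\medskip\noindent\emph{Failure of $(C_{p-1})$.} Given $\V$, regard $Q$ as a subset of a sphere centered at $0$ and contained in $\V$. Take $\delta=1/16$, any gauge, and auxiliary functions $W_1,\dots,W_{p-1}$.

Let $\xi,\xi'\in Q$ differ only in the $i$-th coordinate, with $\xi'_i\leq\xi_i-1$. We claim that $W_1(\xi')\leq W_1(\xi)$. If $h_i$ does not vanish on the segment $[\xi,\xi']$, then $f_i$ carries $\xi$ to $\xi'$ at speed at most $16$, so $(\xi,\xi')$ is a step. Otherwise $h_i$ vanishes at exactly one point $\zeta$ of the segment. Both $\Phi_i(t,\xi)$ and $\Phi_i(-t,\xi')$ tend to $\zeta$ as $t\to+\infty$, and continuity gives $W_1(\xi')\leq W_1(\zeta)\leq W_1(\xi)$.

The map $\xi\mapsto(h,\bar\xi)$ identifies the set $\{h_1,\dots,h_p\geq0,\ 0\leq\bar\xi\leq2\}\subseteq Q$ with the prism $P$. All coordinates $\xi_i$ are at least $2-1/p$ on its top and at most $1-1/p$ on its bottom. Lowering one coordinate at a time within $Q$, we see that the maximum of $W_1$ on the bottom is at most its minimum on the top.

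By Lemma~\ref{prism}, $W$ is constant on a connected subset of $Q$ that meets every $\{h_i=0\}$. This subset lies in $\bigcup_i\M_i$ and in a positive level of $V$. It contains an equilibrium, hence a $\delta$-arc, of each $f_i$.
\findemo

\section{Rigid Points}\label{Rigid}

Submanifolds through a point $z$ \emph{intersect cleanly} at $z$ if the intersection of any subfamily is a submanifold near $z$, whose tangent space at $z$ is the intersection of the tangent spaces. For a set $J$ of indices put $\K_J=\bigcap_{j\in J}\K_j$, with $\K_\emptyset=\R^d$.

\begin{defi}\label{rigiddef}
Let $z\in\bigcup_i\K_i$ and $I=\{i:\ z\in\K_i\}$. Suppose that near $z$ each $\K_i$, $i\in I$, is a submanifold of equilibria of $f_i$ with $T_z\K_i=\ker\D^2\Li_{f_i}V(z)$, and that these submanifolds intersect cleanly at $z$. We call $z$ rigid if, in addition, one of the following holds.
\begin{itemize}
\item[(a)] For some scalar product, $\langle v,\D f_i(z)v\rangle<0$ whenever $i\in I$ and $v\notin T_z\K_i$.
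\item[(b)] For all $J\subseteq I$ and all $y\in\K_J$ near $z$,
$$\R^d=T_y\K_J\oplus E_J(y),\qquad\text{where } E_J(y)=\sum_{j\in J}\operatorname{Im}\D f_j(y).$$
\end{itemize}
\end{defi}

Case (b) does not require the equilibria to be stable. The point of the next estimate is that its constant depends neither on the elapsed time nor on the number of switches.

\begin{prop}\label{displacement}
If $z$ is rigid, there are a neighborhood $B$ of $z$ and a constant $C$ such that, for every input, every solution of \eqref{Se} that stays in $B$ on $[s,t]$ satisfies
$$\|x(t)-x(s)\|\leq C\Big(\int_s^t|\Li_{f_u}V(x)|\Big)^{1/2}+C\int_s^t\|e\|.$$
\end{prop}

\demo
In case (a) we measure distances with the given scalar product. Let $\rho_J=\dist(\cdot,\K_J)$ and $\rho_j=\rho_{\{j\}}$. Let $B$ be a small closed ball centered at $z$. It will be shrunk finitely many times, which preserves the estimates already obtained and their constants. For some $\kappa\in(0,1/2]$, all $j\in I$ and all nonempty $J\subseteq I$, we have on $B$
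\begin{equation}\label{basic}
\|f_j\|\leq C\rho_j,\qquad \rho_j^2\leq C|\Li_{f_j}V|,\qquad \max_{j\in J}\rho_j\geq2\kappa\rho_J.
\end{equation}
The first two follow from Taylor's formula at the nearest point of $\K_j$. For the third, let $q_j$ be submersions defining the $\K_j$ near $z$. The map $q=(q_j)_{j\in J}$ vanishes on $\K_J$, and cleanness makes $\D q(z)$ injective on the normal space of $\K_J$. Hence $\rho_J\leq C\|q\|\leq C\max_{j\in J}\rho_j$.

In case (b), $E_J$ has constant rank, so it is a smooth bundle complementary to $T\K_J$. Inverting $(y,v)\mapsto y+v$ on this bundle gives a smooth retraction $\pi_J$ of a neighborhood of $z$ onto $\K_J$. At $y\in\K_J$, its differential is the projection onto $T_y\K_J$ along $E_J(y)$.

A \emph{$J$-path} is an absolutely continuous curve $x:[s,t]\to B$ together with a decomposition
$$\dot x=F+e,\qquad F=\sum_{j\in J}w_jf_j(x),$$
where $e$ is integrable and the $w_j$ are measurable with values in $[0,1]$. We attach to it the quantities
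$$\Delta=\|x(t)-x(s)\|,\qquad \E=\int_s^t\sum_{j\in J}w_j\rho_j(x)^2,\qquad \ell=\int_s^t\|e\|,$$
and $\rho=\rho_J(x(s))$, $\bar\rho=\max_{[s,t]}\rho_J(x)$. We prove by induction on the cardinality of $J\subseteq I$ that every $J$-path satisfies
\begin{equation}\label{I1}
\Delta\leq C(\sqrt\E+\ell),
\end{equation}
together with
\begin{align}
\Lambda:=\int_s^t\sum_{j\in J}w_j\rho_j(x)&\leq C(\rho+\ell)&&\text{in case (a)},\label{Ia}\\
\|\Theta\|&\leq C(\E+\bar\rho\ell+\bar\rho^2)&&\text{in case (b)},\label{Ib}
\end{align}
where $\Theta=\int_s^t\D\pi_J(x)F$. All this is trivial for $J=\emptyset$. Let $J\neq\emptyset$ and assume it for the proper subsets of $J$.

\medskip\noindent\emph{1. Short paths.} Call a $J$-path \emph{short} if $\rho>0$ and it stays within $\kappa\rho$ of its initial point. Call it \emph{full} if moreover $\Delta=\kappa\rho$. Along a short path $\rho/2\leq\rho_J\leq2\rho$. By \eqref{basic}, some $k\in J$ satisfies $\rho_k\geq\kappa\rho$ throughout, so
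$$\int_s^tw_k\rho_k(x)\leq\frac{\E}{\kappa\rho}.$$
Replacing $e$ by $e'=e+w_kf_k(x)$ turns the path into a $J'$-path, with $J'=J\setminus\{k\}$. Its quantities, marked with primes, satisfy
\begin{equation}\label{primes}
\E'\leq\E,\qquad \ell'\leq\ell+C\E/\rho,\qquad \rho'\leq\bar\rho'\leq2\rho.
\end{equation}
By induction $\Delta\leq C(\sqrt\E+\ell+\E/\rho)$. Either $\E/\rho\leq\sqrt\E$, or $\Delta\leq\rho\leq\sqrt\E$. So \eqref{I1} holds for short paths. In particular a full path has $\rho\leq C(\sqrt\E+\ell)$, whence
\begin{equation}\label{full}
\rho^2\leq C(\E+\rho\ell)\qquad\text{for full paths.}
\end{equation}

A path with $\bar\rho>0$ that is not short contains a full subpath starting where $\rho_J\geq\bar\rho/2$. Indeed, start at time $s$ if $\rho\geq\bar\rho/2$, and otherwise at the first time when $\rho_J=\bar\rho/2$. Therefore
\begin{equation}\label{long}
\bar\rho\leq C(\sqrt\E+\ell)\qquad\text{for paths that are not short.}
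\end{equation}

\medskip\noindent\emph{2. Summation.} By uniform continuity, a path that avoids $\K_J$ splits into finitely many full paths followed by one short path. This last piece starts where $\rho_J\leq2\rho_J(x(t))$.

For a general path, the integrands of $\Lambda$ and $\Theta$ vanish when $x\in\K_J$. The other times form countably many intervals, which we exhaust by compact subintervals. At the right end of each such interval $\rho_J$ tends to $0$, unless the interval contains $t$. So when we sum estimates over short pieces, a term $C\rho$ or $C\rho^2$ that is absent for full pieces contributes in total at most $C\rho_J(x(t))$ or $C\rho_J(x(t))^2$.

\medskip\noindent\emph{3. Case (a).} Put $G=\int_s^t\sum_{j\in J}w_j\rho_j^2/\rho_J$, the integrand being $0$ on $\K_J$. On a short path $\E/\rho\leq2G$, and the induction hypothesis with \eqref{primes} gives
$$\Lambda\leq\Lambda'+\frac{\E}{\kappa\rho}\leq C(G+\ell+\rho).$$
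By \eqref{full} the last term can be dropped for full paths. By summation, every $J$-path satisfies
\begin{equation}\label{LG}
\Lambda\leq C_1\big(G+\ell+\rho_J(x(t))\big)
\end{equation}
for some constant $C_1$.

Let $j\in J$, $A=\D f_j(z)$ and $T=T_z\K_j$. The map $A$ vanishes on $T$, and $A+A^*$ is negative semidefinite with kernel $T$. Hence $A^*$ vanishes on $T$, that is, $\operatorname{Im}A\perp T$. Let $y$ and $y_j$ be the points of $\K_J$ and $\K_j$ nearest to $x$. As $x\to z$,
$$f_j(x)=A(x-y_j)+o(\rho_j),\qquad \dist(x-y_j,T)=(1+o(1))\rho_j.$$
Also $\dist(y_j-y,T)=o(\rho_J)$, since $y_j-y$ is a chord of $\K_j$ of length at most $2\rho_J$. So there is $c\in(0,1]$ such that
$$\langle x-y,f_j(x)\rangle\leq-c\rho_j^2+o(\rho_J\rho_j).$$
Shrink $B$ so that the last term is at most $\varepsilon\rho_J\rho_j$ for all $j\in J$, where $\varepsilon=c/(2C_1)$.

Off $\K_J$ the gradient of $\rho_J$ is $(x-y)/\rho_J$. On its zero set, $\rho_J(x(\cdot))$ has derivative $0$ almost everywhere. Integration yields
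$$cG+\rho_J(x(t))\leq\rho+\varepsilon\Lambda+\ell.$$
Together with \eqref{LG} this proves \eqref{Ia}. Since $\Delta\leq C\Lambda+\ell$, \eqref{long} then gives \eqref{I1} for the paths that are not short.

\medskip\noindent\emph{4. Case (b).} Take a short path, and let $y\in\K_J$ be nearest to $x(s)$. Put $\Pi=\D\pi_J(y)$ and $\Pi'=\D\pi_{J'}(y)$. Since $E_{J'}(y)\subseteq E_J(y)$, we have $\Pi\Pi'=\Pi$. The path and its chord stay within $2\rho$ of $y$. With $v=x(t)-x(s)-\int_s^te'$, it follows that
$$\Theta'=\pi_{J'}(x(t))-\pi_{J'}(x(s))-\int_s^t\D\pi_{J'}(x)e'=\Pi'v+O(\rho^2+\rho\ell').$$
In the same way,
$$\Theta-\int_s^tw_k\,\D\pi_J(x)f_k(x)=\Pi v+O(\rho^2+\rho\ell').$$
Since $f_k(y)=0$ and $\Pi\,\D f_k(y)=0$, we have $\|\D\pi_J(x)f_k(x)\|\leq C\rho^2\leq C\rho_k(x)^2$ along the path. Thus $\Theta=\Pi\Theta'+O(\E+\rho^2+\rho\ell')$. The induction hypothesis and \eqref{primes} give
$$\|\Theta\|\leq C(\E+\rho\ell+\rho^2).$$
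By \eqref{full} the last term can be dropped for full paths, and summation proves \eqref{Ib}.

For a path that is not short, we use $\|x-\pi_J(x)\|\leq C\rho_J(x)$, the boundedness of $\bar\rho$, and \eqref{long}:
$$\Delta\leq\|\Theta\|+C(\ell+\bar\rho)\leq C(\E+\sqrt\E+\ell).$$
This is \eqref{I1} when $\E\leq1$. When $\E>1$, \eqref{I1} holds because $\Delta$ is bounded. The induction is complete.

\medskip\noindent\emph{5. Conclusion.} For $i\notin I$ we may assume that $\|f_i\|\leq C|\Li_{f_i}V|$ on $B$. A solution of \eqref{Se} in $B$ is an $I$-path once these modes are counted in the disturbance. With $a=\int_s^t|\Li_{f_u}V(x)|$ we have $\E\leq Ca$ and $\ell\leq Ca+\int_s^t\|e\|$. The proposition follows from \eqref{I1} if $a\leq1$, and from the boundedness of $B$ otherwise.
\findemo

\begin{cor}\label{point}
Whatever the input, a bounded solution of \eqref{Se} whose limit set contains a rigid point $z$ converges to $z$.
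\end{cor}

\demo
By \eqref{energy}, $\int_0^{+\infty}|\Li_{f_u}V(x)|$ is finite. Given a small $\varepsilon>0$, choose $s$ such that $\|x(s)-z\|<\varepsilon/2$ and the bound of Proposition~\ref{displacement} is below $\varepsilon/2$ for all $t\geq s$. After time $s$ the solution cannot reach distance $\varepsilon$ from $z$.
\findemo

\begin{theo}\label{rigidthm}
Let $\V$ be a sublevel neighborhood and $\mathcal R$ the set of rigid points. Assume that for all $R>0$, no connected component of
$$\Big(\{V=R\}\cap\V\cap\bigcup_{i=1}^p\M_i\Big)\setminus\mathcal R$$
meets every $\M_i$. Then $\V$ is robustly attracted for every regular input if and only if $0$ is the only common equilibrium of the $f_i$ in $\V$.
\end{theo}

\demo
Necessity is obvious. Conversely, suppose that a limit set $\Omega$ lies in $\{V=R\}$ with $R>0$. By Proposition~\ref{limit} it is a connected subset of $\bigcup_i\M_i$ that meets every $\M_i$, so it contains a rigid point. By Corollary~\ref{point} it is reduced to this point. It contains an arc of each $f_i$, so the point is a nonzero common equilibrium.
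\findemo

\section{A Rank Condition at the Origin}\label{Linearization}

Let $K_i=\ker\D^2\Li_{f_i}V(0)$. In \cite[Corollary 3]{JN}, stability is deduced from $\bigcap_iK_i=\{0\}$ together with conditions that force a disconnection. For cleanly intersecting manifolds of equilibria, none of these further conditions is needed.

\begin{theo}\label{rank}
Assume that each $f_i$ vanishes on a submanifold $N_i$ through $0$ with $T_0N_i=K_i$, and that the $N_i$ intersect cleanly at $0$. Then the following are equivalent:
\begin{enumerate}
\item the undisturbed system is asymptotically stable for every regular input;
\item $\bigcap_{i=1}^pK_i=\{0\}$;
\item the system is robustly asymptotically stable for the class of all inputs that spend infinite time in each mode.
\end{enumerate}
In that case there are $c>0$ and a sublevel neighborhood $\V$ with the following property. If each mode is active during a total time at least $\tau\in(0,1]$ in $[s,t]$, then every undisturbed solution in $\V$ satisfies
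$$V(x(t))\leq(1-c\tau)V(x(s)).$$
\end{theo}

\demo
By Taylor's formula $\dist(\cdot,N_i)^2\leq C|\Li_{f_i}V|$ near $0$, so $\K_i=N_i$ there. The set $\bigcap_iN_i$ is a manifold of common equilibria tangent to $\bigcap_iK_i$. This gives $1\Rightarrow2$, and $3\Rightarrow1$ is clear.

Assume 2, and let $H=\D^2V(0)$, which is positive semidefinite. The quadratic part of $\Li_{f_i}V$ at $0$ is $v\mapsto H(v,\D f_i(0)v)$. It is nonpositive and vanishes exactly on $K_i$. Hence $\ker H\subseteq\bigcap_iK_i=\{0\}$, and $H$ is a scalar product as in case (a). So the origin is rigid. Choose $\V$ inside the neighborhood $B$ of Proposition~\ref{displacement}, so small that \eqref{basic} gives $\|x\|\leq C\max_i\rho_i(x)$ on $\V$.

A solution of \eqref{Se} that stays in $\V$ has a limit, by \eqref{energy}, Proposition~\ref{displacement} and Cauchy's criterion. If every mode is active for infinite time, \eqref{energy} forces this limit into every $\K_i$, so it is $0$. This proves 3.

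Finally let $e=0$ and $a=V(x(s))-V(x(t))$. By \eqref{basic}, for each $i$ there is $t_i\in[s,t]$ with $\rho_i(x(t_i))^2\leq Ca/\tau$. Proposition~\ref{displacement} gives $\|x(t_i)-x(s)\|^2\leq Ca$. Therefore
$$V(x(s))\leq C\|x(s)\|^2\leq C\max_i\rho_i(x(s))^2\leq Ca/\tau,$$
which is the stated estimate.
\findemo

Cleanness is automatic when the $K_i$ are in general position, in the sense that $\bigcap_{j\in J}K_j$ has codimension $\min(d,\sum_{j\in J}\operatorname{codim}K_j)$ for every $J$. Indeed each subfamily of the $N_i$ is then either transverse or has $0$ as an isolated common point.

\section{Examples}\label{Examples}

\begin{ex}[Switched damping]\label{damping}\rm
Given smooth vector fields $g_1,\dots,g_p$, let $f_i=-(\Li_{g_i}V)g_i$. Then $\Li_{f_i}V=-(\Li_{g_i}V)^2$, and $\M_i=\K_i=\{\Li_{g_i}V=0\}$ is the set of equilibria of $f_i$.

Suppose that $\D^2V(0)$ is positive definite, that $p\geq d\geq3$, and that any $d$ of the vectors $g_i(0)$ are independent. The $K_i$ are hyperplanes in general position, so Theorem~\ref{rank} gives robust asymptotic stability. Yet (C) fails. By the Morse lemma each $\M_i$ meets a small level set of $V$ along a sphere of dimension $d-2\geq1$. Any two of these spheres intersect, because $\M_i\cap\M_j$ is a manifold of positive dimension through $0$. The same argument rules out Condition (K) of \cite{JN}, the analogue of (C) for the sets $\K_i$.

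For arbitrary $g_i$ and $V$, a point $z\in\bigcup_i\K_i$ is rigid, by case (b), as soon as all principal minors of $(\Li_{g_j}\Li_{g_i}V(z))_{i,j\in I}$ are nonzero. Indeed the $\K_j$ are then transverse hypersurfaces and $E_J$ is spanned by the $g_j$, $j\in J$. Suppose that this holds at every such $z\neq0$ and that $V$ is radially unbounded. By Theorem~\ref{rigidthm}, the system is globally asymptotically stable for regular inputs if and only if $0$ is the only common zero of the $\Li_{g_i}V$. No convexity of $V$ is involved.
\end{ex}

\begin{ex}[Cleanness cannot be omitted]\rm
On $\R^4$, with coordinates $(y,\eta,\zeta_1,\zeta_2)$, take $V=\frac12\|x\|^2$. Let $\theta$ be the polar angle of $\zeta$, so that $\partial_\theta=\zeta_1\partial_{\zeta_2}-\zeta_2\partial_{\zeta_1}$. Define the $f_i$ as in Example~\ref{damping} from
$$g_1=\partial_y-\partial_\theta,\quad g_2=\partial_y-\eta\partial_\eta,\quad g_3=\partial_\eta,\quad g_4=\partial_{\zeta_1},\quad g_5=\partial_{\zeta_2}.$$
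Here $\bigcap_iK_i=\{0\}$. The only hypothesis of Theorem~\ref{rank} that fails is cleanness, since $N_1=\{y=0\}$ is tangent to $N_2=\{y=\eta^2\}$.

Start with $\eta>0$ and $\zeta\neq0$. Modes 1 and 2 preserve $\|\zeta\|$ and $\eta\exp(y+\theta)$. They induce on $(y,\eta)$ a planar system that satisfies (C) globally. If they alternate with unit durations, then $(y,\eta)\to0$, and therefore $\theta\to+\infty$.

Now alternate them for at least two time units, until $\zeta_1=0$, and apply mode 4 for one unit. Alternate them again until $\zeta_2=0$, apply modes 5 and 3 for one unit each, and repeat. Of two consecutive intervals of constancy at least one has length $1$, so the input is regular. But $\|\zeta\|$ never changes. Thus every neighborhood of $0$ contains a point which, for some regular input and no disturbance, is not attracted.
\end{ex}

\begin{ex}[The converse needs disturbances]\label{nonrobust}\rm
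On $\R^2$ take $V=\|x\|^2$ and
$$f_1=x_2^2\,(-x_2,x_1),\qquad f_2=-(x_1-x_2)^2x,\qquad f_3=-(x_1+x_2)^2x.$$
Without disturbance the polar angle is nondecreasing and cannot cross the invariant axis $x_2=0$, so it converges. For a regular input the limit set is then a single common equilibrium, which is $0$. The system is globally asymptotically stable for regular inputs.

With a disturbance one can turn forever on any circle centered at $0$. Follow $f_1$, and rest for one time unit in mode 2 or 3 on reaching the corresponding diagonal. At the $k$-th approach to the axis, wait until it is close enough to be crossed with a tangential disturbance of $L^1$ norm at most $2^{-k}$. This input is regular, so by Theorem~\ref{main} no condition $(C_m)$ holds.
\end{ex}

\end{document}
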